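\documentclass[a4paper,10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\naww}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\err}{\mathit{err}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}

\title{Classifying the Indistinguishability Relations That Make ATL Decidable
for Two-Agent Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model checking ATL under imperfect information and perfect recall is
undecidable. One remedy is to delete states until the remaining sub-model can be
verified. We determine exactly when the deletion may stop, if only the
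indistinguishability relations are inspected and every coalition has at most two
imperfectly informed members. More precisely, for three or more agents we
classify all classes of indistinguishability relations that are closed under
deleting states and under disjoint unions. For each pair of agents, only the
common-knowledge components with at least three states matter. Model checking is
decidable if and only if, for each pair, either one fixed member is blind on all
these components, or all of them are copies of one three-state pattern $Z$, that
of a lossy message exchange. The safety fragment is decidable if and only if the
first alternative holds once the copies of $Z$ are disregarded. Thus ATL is
decidable on classes that are not hierarchical and have unbounded knowledge
chains, and there are classes on which safety is decidable but reachability is
not.
\end{abstract}

\section{Introduction}

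Alternating-time Temporal Logic (ATL) expresses what coalitions of agents can
enforce~\cite{AHK}. Under imperfect information and perfect recall its model
checking problem is undecidable, already for a coalition of two agents facing a
third~\cite{DT}. Ferrando and Malvone~\cite{FM} approach the problem by
extracting sub-models on which verification is decidable. Their procedure looks
at the indistinguishability relations, and deletes states until no member of a
coalition confuses any two of them. This raises a basic question: \emph{which
indistinguishability relations guarantee decidability, whatever the actions and
transitions are?}

For ATL$^*$ the answer is classical: the relations must be ordered by inclusion.
The lower bound relies on the formula to remember hidden events. An ATL formula
has no such memory, and we show that the answer for ATL is different.

We consider any class of indistinguishability relations closed under deleting
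states and under disjoint unions, and formulas whose coalitions have at most two
imperfectly informed members. For a pair of agents, split the states into
common-knowledge components, and call a set of components \emph{aligned} if one
fixed agent of the pair is blind on each of them. Let $Z$ be the three-state
component $a\sim_1 b\sim_2 c$. Our main result, Theorem~\ref{th:main}, says that
model checking is decidable exactly when every pair satisfies the following
condition.

\begin{center}
\begin{tabular}{ll}
\toprule
Logic & Condition on the components of the pair\\
\midrule
ATL$^*$ (known) & they are aligned\\
ATL & those with $\geq3$ states are aligned, or are all copies of $Z$\\
safety ATL & those with $\geq3$ states, other than $Z$, are aligned\\
\bottomrule
\end{tabular}
\end{center}

For systems with at most two imperfectly informed agents, this classifies the
whole of ATL. For larger coalitions the last two conditions remain necessary,
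but we do not claim that they are sufficient.

The component $Z$ is what makes the classification delicate. It produces
arbitrarily long chains of mutually confused histories, and these chains cannot
be replaced by bounded ones. If the only other components have two states, we
use the mountain climbing theorem to show that the chains cannot support a
computation. A single further kind of three-state component is enough to make
them compute Collatz functions.

\paragraph{Structure of the work.}
Section~\ref{sec:prel} fixes the definitions, and Section~\ref{sec:ex}
illustrates them on a rover mission. Section~\ref{sec:proc} gives the decision
procedures. Section~\ref{sec:opt} proves that all remaining classes are
undecidable and states the classification. Section~\ref{sec:concl} concludes.

\paragraph{Related work.}
Decidability under hierarchical information goes back to~\cite{PeR,PnR} and was
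established for ATL$^*$ in~\cite{BMM}. The closest classification is the
information fork criterion for distributed architectures~\cite{FS}. Our
statement on ATL$^*$ is a rewording of these results and is included for
comparison. Other decidable classes restrict the plays, by asking for public
actions~\cite{BLMR}, recurring common knowledge of the state~\cite{BM}, or
recurring hierarchical information~\cite{BMB}. Those conditions depend on the
transitions, whereas ours do not. Bounded information sets are studied for
two-player zero-sum games in~\cite{PRab}, and the computational power of chains
of confused histories is studied in~\cite{BB}. Sound approximations, such
as~\cite{FM,JKKM}, apply to all models but may be inconclusive.

Our starting point is the construction of Berwanger, Kaiser and
Puchala~\cite{BKP}, which tracks epistemic models up to homomorphic equivalence.
It yields a decision procedure when there are finitely many equivalence classes,
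and this fails in the presence of $Z$. We also borrow zigzag paths and the
replacement of edges by rigid gadgets from the theory of graph
homomorphisms~\cite{HN}, finite descriptions of upward-closed sets from
well-structured systems~\cite{FSch}, the parity proof of the mountain climbing
theorem~\cite{GPY}, and Conway's theorem on Collatz functions~\cite{Con}.
Subdividing a path to delay a decision is a familiar idea in distributed
computing~\cite{HKR}.

\section{Preliminaries}\label{sec:prel}

Throughout, $\Ag$ is a fixed finite set of at least three agents.

\subsection{Model}

\begin{definition}
A \emph{concurrent game structure with imperfect information} (iCGS) is a tuple
$M=\langle \Ag,AP,S,s_I,\{Act_i\},\{\sim_i\},d,\delta,V\rangle$. The sets $AP$
of atoms, $S$ of states and $Act_i$ of actions are finite, $s_I$ is the initial
state, and $V:S\to2^{AP}$ is the labelling. Each $\sim_i$ is an equivalence
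relation on $S$. The nonempty set $d(i,s)\subseteq Act_i$ of enabled actions
depends only on the $\sim_i$-class of $s$. The function $\delta$ assigns a
successor to each state and each enabled joint action.
\end{definition}

An agent is \emph{perfectly informed} if its relation is the identity. Two
histories in $S^+$ are $\sim_i$-related if they have the same length and are
related position by position.

\subsection{Syntax}

State formulas of ATL$^*$ are given by
$\varphi::=q\mid\neg\varphi\mid\varphi\wedge\varphi\mid\naww{\Gamma}\psi$, where
$q\in AP$, $\Gamma\subseteq\Ag$, and $\psi$ is an LTL formula over state
formulas. In ATL, $\psi$ has one of the forms $X\varphi$, $\varphi U\varphi$ and
$\varphi R\varphi$. The \emph{safety fragment} is ATL without $U$. The operators
$F$ and $G$ are the usual abbreviations. An instance $(M,\varphi)$ is
\emph{dyadic} if every coalition in $\varphi$ has at most two members that are
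not perfectly informed in $M$.

\subsection{Semantics}

We use the semantics of~\cite{FM}. A \emph{uniform strategy} of agent $i$ maps
each history to an action enabled in its last state, and is constant on
$\sim_i$-classes of histories. We have $(M,s)\models\naww{\Gamma}\psi$ if the
members of $\Gamma$ have uniform strategies such that every compatible infinite
sequence of states starting at $s$ satisfies $\psi$. State subformulas are
evaluated at states, so they do not inherit a history. Model checking asks
whether $(M,s_I)\models\varphi$.

\subsection{Frames}

The \emph{frame} of $M$ is $(S,\{\sim_i\})$. A \emph{sub-frame} is a restriction
to a nonempty set of states. A \emph{frame class} is a nonempty class $\CC$ of
finite frames closed under isomorphism, sub-frames and disjoint unions. Model
checking \emph{over $\CC$} takes as inputs the models whose frames belong to
$\CC$, with arbitrary actions, transitions and labellings.

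Fix two distinct agents, called $1$ and $2$ for convenience. A \emph{component}
of a frame is a class of the transitive closure of ${\sim_1}\cup{\sim_2}$,
equipped with these two relations. A component is
\begin{itemize}
\item \emph{$i$-blind} if all its states are $\sim_i$-related;
\item \emph{large} if it has at least three states;
\item \emph{double} if it has two states and is both $1$-blind and $2$-blind;
\item \emph{a copy of $Z$} if it has three states $a,b,c$, its $\sim_1$-classes
are $\{a,b\},\{c\}$, and its $\sim_2$-classes are $\{a\},\{b,c\}$.
\end{itemize}
A set of components is \emph{aligned} if all of them are $1$-blind or all of
them are $2$-blind.

\begin{definition}
For a pair of agents, consider all components of a given frame, or of all frames
in a given class. The pair satisfies
\begin{description}
\item[(Hier)] if the components are aligned;
\item[(Reach)] if the large components are aligned or are all copies of $Z$;
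\item[(Safe)] if the large components that are not copies of $Z$ are aligned.
\end{description}
\end{definition}

Each condition implies the next. Condition (Hier) says that one of the two
relations is always contained in the other.

\section{Two rovers scenario}\label{sec:ex}

We add a second rover to the mission of~\cite{FM}, with the mechanic as the
opponent. In a \emph{radio phase} the rovers send each other a message, and at
most one message is lost. The outcomes are $a$ (the message to rover $2$ is
lost), $b$ (both arrive) and $c$ (the message to rover $1$ is lost). Each rover
sees only whether it has received a message, so the outcomes form a copy of $Z$.

Suppose that radio phases are repeated, and that the mechanic chooses among the
transitions $a\to b,c$ and $b\to b$ and $c\to a,b$. After $n+1$ phases there are
$2n+3$ histories. They form a chain in which the rovers alternately confuse
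neighbours, and their last states spell $ab^{2n+1}c$. The state never becomes
common knowledge, and along the play $b^\omega$ the information sets of the two
rovers are always incomparable. So the criteria of~\cite{BM,BMB} do not apply.

Consider now all missions built from radio phases, from public states, and from
\emph{checks}, in which one of several parts is inspected and this is hidden
from one rover or from both. If every check has two alternatives, then (Reach)
holds and ATL is decidable for the rovers. If we also allow checks with three
alternatives hidden from rover $1$, as in the original mission, then safety
stays decidable and reachability becomes undecidable. If such a check may be
seen by either rover alone, then safety becomes undecidable too.

\section{Our procedure}\label{sec:proc}

We evaluate formulas from the bottom up. A formula $\naww{\Gamma}X\varphi$ is
decided by inspecting the joint actions at the current state. It remains to
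treat $\naww{\Gamma}(\varphi U\varphi')$ and $\naww{\Gamma}(\varphi R\varphi')$
when the truth sets of $\varphi$ and $\varphi'$ are known. We assume that
$1,2\in\Gamma$ and that all other members are perfectly informed. If $\Gamma$
has fewer than two imperfectly informed members, we add perfectly informed dummy
agents with a single action; the resulting pair satisfies (Hier).

\subsection{Phase 0: positions and moves}

For $U$, call a state \emph{good} if it satisfies $\varphi'$, and \emph{bad} if
it satisfies neither $\varphi$ nor $\varphi'$. For $R$, call it \emph{good} if
it satisfies both, and \emph{bad} if it violates $\varphi'$. All other states
are \emph{live}. A play is won if its first non-live state is good. A play that
stays live is lost for $U$ and won for $R$.

\begin{definition}
A \emph{position} $K$ is a finite bipartite multigraph without isolated
vertices. Its vertices are divided into \emph{$1$-vertices} and
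\emph{$2$-vertices}, and its edges are labelled by live states. Edges that meet
at an $i$-vertex must have $\sim_i$-related labels.
\end{definition}

Edges stand for histories, and $i$-vertices for information sets of agent $i$.
We write $e\approx_i e'$ if the edges $e,e'$ share their $i$-vertex; these two
equivalence relations determine the graph. A \emph{homomorphism} $K\to K'$ is a
map on edges that preserves labels and both relations. Two positions are
\emph{equivalent} if there are homomorphisms in both directions.

A \emph{piece} of $K$ is a connected component of its graph. The labels of a
piece lie in one component $C$ of the frame, and we say that it is \emph{over}
$C$. A \emph{path} is a position whose graph is a simple path. We write it as
its word of labels. It has \emph{type $i$} if its first vertex is a
$(3-i)$-vertex, so that its first two edges meet at an $i$-vertex. A \emph{walk}
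in $K$ is a homomorphism from a path to $K$, and we also regard the walk as that
path.

\begin{definition}
A \emph{move} $\mu$ on $K$ gives each edge $e$ a joint action of $\Gamma$
enabled at its label, subject to two requirements. For $i=1,2$, edges with
$e\approx_i e'$ get the same action of agent $i$. No response of the opponents
to $\mu(e)$ leads to a bad state.

The \emph{offspring} of $e$ are the pairs $(e,s)$ such that some response leads
to the live state $s$. The \emph{result} $K^\mu$ consists of all offspring,
where $(e,s)$ has label $s$, and $(e,s)\approx_i(e',s')$ if and only if
$e\approx_i e'$ and $s\sim_i s'$.
\end{definition}

In the \emph{reachability game}, used for $U$, a position is \emph{winning} if a
finite sequence of moves leads from it to the empty position. In the
\emph{safety game}, used for $R$, it is winning if an infinite sequence of moves
starts from it. Otherwise it is \emph{losing}. The following lemma is the
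construction of~\cite{BKP} in our setting.

\begin{lemma}\label{lem:track}
\begin{enumerate}
\item The formula holds at a live state $s$ if and only if the single edge
labelled $s$ is winning.
\item If $f:K\to K'$ and $\mu$ is a move on $K'$, then $\mu\circ f$ is a move on
$K$ and $K^{\mu\circ f}\to K'^{\mu}$. Hence $K$ is winning whenever $K'$ is, and
in the reachability game it needs no more moves.
\item A position is winning if and only if all its pieces are.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Given winning strategies, let $K_n$ consist of the compatible histories from
$s$ made of $n+1$ live states. Label them by their last states, and let
$\approx_i$ be $\sim_i$. The actions prescribed on $K_n$ form a move with result
$K_{n+1}$. Conversely, a sequence of moves prescribes one action of each member
$i$ on every $\sim_i$-class of histories that meets some $K_n$. Choosing an
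enabled action on every other class gives uniform strategies. By K\"onig's
lemma, all outcomes leave the live states if and only if some $K_n$ is empty.

(2) The required homomorphism is $(e,s)\mapsto(f(e),s)$.

(3) Moves on different pieces are independent, and their results are not
connected to each other.
\end{proof}

\subsection{Phase 1: reduce positions}

Over a copy of $Z$, let $Z_n$ be the path $ab^{2n+1}c$ of type $1$. Folding two
$b$-edges back gives $Z_{n+1}\to Z_n$. For a double component $D$, we also write
$D$ for the position made of two parallel edges labelled by its two states.

\begin{lemma}\label{lem:core}
\begin{enumerate}
\item A connected position over a component that is neither large nor double is
equivalent to a path with at most two edges. A connected position over $Z$ is
equivalent to such a path or, if it has both labels $a$ and $c$, to some $Z_n$.
\item Up to equivalence there are at most $2^{2^{k|S|}}$ positions with at most
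$k$ $1$-vertices, and each has a representative with at most $k|S|2^{k|S|}$
edges.
\item If $K$ has at most $k$ $1$-vertices, then so has every piece of $K^\mu$
over a $1$-blind component.
\item Let $E$ be a piece of $K^\mu$ over a double component $D$. Either $E$ has
two parallel edges with different labels, and is equivalent to $D$, or $E$ is a
relabelled copy of a piece of the subgraph of $K$ formed by the edges with an
offspring in $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A position with only one label is equivalent to a single edge. Suppose that
it has exactly two labels $s,t$. By connectedness, an $s$-edge meets a $t$-edge.
Since $s,t$ are related by only one relation, these edges form a path $st$, and
the labelling maps the whole position onto it.

Now let $K$ be over $Z$, with labels $a$ and $c$. Let $A$ be the set of
$1$-vertices of $a$-edges, and $B$ the set of $2$-vertices of $c$-edges. The
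other ends of these edges meet only edges with the same label. Hence $A$ and $B$
are joined by a path of $b$-edges, and a shortest one, of length $2n+1$, gives
$Z_n\to K$. For the converse, number the inner vertices of $Z_n$ from $0$ to
$2n+1$. Send the outer ends of $a$-edges and $c$-edges to the two ends of $Z_n$.
For any other vertex $v$, let $h(v)\leq\infty$ be its distance from $A$ along
$b$-edges. Send $v$ to $\min(h(v),2n)$ if it is a $1$-vertex, and to
$\min(h(v),2n+1)$ otherwise. This sends $A$ to $0$, sends $B$ to $2n+1$, and
sends the ends of each $b$-edge to adjacent vertices.

(2) Identify parallel edges with equal labels. Then identify $2$-vertices that
have the same set of pairs (neighbour, label). The outcome is equivalent to the
original, and is described by a set of subsets of $\{1,\dots,k\}\times S$.

(3) Over a $1$-blind component, two offspring are $\approx_1$-related exactly
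when their parents are.

(4) Over $D$ this is true for both relations. In particular, two offspring of
the same edge are parallel and have different labels. If $E$ has no such pair of
parallel edges, then taking parents is an isomorphism of unlabelled graphs from
$E$ onto a piece of that subgraph. If it has one, then $D\to E\to D$.
\end{proof}

\subsection{Phase 2: aligned components and safety}

\begin{theorem}\label{th:aligned}
If the large components of $M$ are aligned, then both games can be solved from a
single edge in doubly exponential time.
\end{theorem}

\begin{proof}
Say that all large components are $1$-blind. Let $K$ be connected with at most
two $1$-vertices. By Lemma~\ref{lem:core}(1,3), every piece of every $K^\mu$ is
equivalent to a position of the same kind. By Lemma~\ref{lem:core}(2) there are
doubly exponentially many representatives, each with at most doubly
exponentially many moves. Consider the operator that sends a set of
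representatives to those having a move all of whose resulting pieces are
equivalent to members of the set. By Lemma~\ref{lem:track}, its least fixed
point solves the reachability game and its greatest fixed point solves the
safety game.
\end{proof}

\begin{theorem}\label{th:safe}
If the frame of $M$ satisfies (Safe), then it is decidable whether a single edge
wins the safety game.
\end{theorem}

\begin{proof}
Every position has finitely many moves. By K\"onig's lemma, a losing position
has a bound on the length of its sequences of moves, so losing is
semi-decidable. To semi-decide winning from $s$, search for a position $W$ with
an edge labelled $s$ and a move $\mu$ such that $W^\mu\to W$. If these exist,
Lemma~\ref{lem:track}(2) gives an infinite sequence of moves from $W$, and so
from the edge $s$.

Conversely, suppose that the edge $s$ is winning. Say that the large components
other than $Z$ are $1$-blind. For each copy of $Z$ over which some $Z_n$ is
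winning, take the winning $Z_n$ with least $n$. Choose $k\geq2$ such that each
of these paths has at most $k$ $1$-vertices. Let $W$ be the disjoint union of
representatives of all winning connected positions with at most $k$
$1$-vertices. It is finite by Lemma~\ref{lem:core}(2), it is winning, and it has
an edge labelled $s$.

Choose a move $\mu$ with $W^\mu$ winning. By Lemma~\ref{lem:core}(1,3), each
piece of $W^\mu$ is equivalent either to a position with at most $k$
$1$-vertices or to a winning $Z_n$. In the second case it maps to the least
winning one. Thus $W^\mu\to W$.
\end{proof}

\subsection{Phase 3: reachability in the presence of $Z$}

In this subsection we play the reachability game, and every large component is a
copy of $Z$. The difficulty is that a long path $Z_n$ can move to a double
component and be relabelled there for an unbounded time. We show that, once the
coalition is free to lengthen such a path, only one invariant of it matters.

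Let $D=\{y,z\}$ be double. Consider the infinite path on $\mathbb{Z}$ whose
$1$-vertices are the even numbers, and whose edge $\{h,h+1\}$ has label $y$ for
even $h$ and $z$ for odd $h$. Every vertex meets one edge of each label. Hence a
path over $D$ has a homomorphism into this line, unique up to an even
translation. The image of a vertex is its \emph{height}, and the interval of all
heights is the \emph{range} of the path. Ranges are compared up to even
translations.

\begin{lemma}[Mountain climbing]\label{lem:climb}
Let $P,P'$ be paths over $D$, with the range of $P$ contained in that of $P'$.
Then some walk in $P$ from its first vertex to its last has a homomorphism to
$P'$.
\end{lemma}

\begin{proof}
Let $[u,v]$ be the range of $P'$. Passing to a subpath, and reversing it if
necessary, assume that $P'$ starts at height $u$ and ends at height $v$. Prolong
both paths by ascending segments so that they start at height $u-1$ and end at
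height $v+1$. For $P'$ this adds one edge at each end. The heights $u-1$ and
$v+1$ occur nowhere else.

Form a graph on the pairs $(p,p')$ of vertices of equal height, one from each
prolonged path. Two pairs are adjacent if both coordinates are adjacent. The
pair of first vertices and the pair of last vertices have degree one. For any
other pair, suppose that $p$ has $\alpha$ higher neighbours and $p'$ has
$\beta$. Its degree is $\alpha\beta+(2-\alpha)(2-\beta)$, which is even. So the
two pairs of odd degree are joined by a simple path in this graph.

Along this path the first coordinate crosses $P$, from its first vertex to its
last, during some interval in which it stays inside $P$. In that interval the
heights lie in $[u,v]$, so the second coordinate stays inside $P'$. Heights
determine labels and sides, so the two coordinates describe the same labelled
path.
\end{proof}

Call a path over a double component \emph{narrow} if its range is contained in
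the range of a winning path over the same component, and \emph{wide} otherwise.

\begin{lemma}\label{lem:stretch}
Let $K$ be a path and $\mu$ a move such that every piece of $K^\mu$ is winning
or is a narrow path. Then some walk in $K$ from its first vertex to its last is
winning.
\end{lemma}

\begin{proof}
We use induction on the number of double components over which $K^\mu$ has a
losing piece. If there is none, then $K$ itself is winning.

Otherwise fix such a component $D$. By Lemma~\ref{lem:core}(4), each losing
piece $E$ over $D$ is a relabelled copy of a subpath $J_E$ of $K$, and these
subpaths are disjoint. Since $E$ is narrow, Lemma~\ref{lem:climb} gives a walk
across $E$ that maps to a winning path. Replace each $J_E$ by the corresponding
walk across it. We obtain a walk $f:K'\to K$ from the first vertex to the last.

Each piece $E'$ of $K'^{\mu\circ f}$ maps into a piece $E$ of $K^\mu$. If $E$ is
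winning, so is $E'$. If $E$ is a losing piece over $D$, then $E'$ is the chosen
walk across $E$, and is winning. In the remaining case $E$ is a narrow path over
another double component. Then $E'$ has no parallel edges with different labels,
so it is a path by Lemma~\ref{lem:core}(4). Its range is contained in that of
$E$, so it is narrow. The induction hypothesis therefore applies to $K'$ and
$\mu\circ f$.
\end{proof}

\begin{theorem}\label{th:reach}
If every large component of $M$ is a copy of $Z$, then it is decidable whether a
single edge wins the reachability game.
\end{theorem}

\begin{proof}
Winning is semi-decidable by enumerating sequences of moves. We give finite
certificates for losing.

Call a position \emph{basic} if it is a nonempty path or one of the positions
$D$. A \emph{trap} is a set $\LL$ of basic positions such that, for every
$K\in\LL$ and every move $\mu$ on $K$, some member of $\LL$ maps to $K^\mu$.
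Every member of a trap is losing: if one won in $n$ moves, then $n\geq1$, and by
Lemma~\ref{lem:track}(2) another would win in at most $n-1$ moves. A set of
basic positions is \emph{regular} if its paths, written as their type followed
by their labels, form a regular language.

\emph{It is decidable whether a regular set is a trap.} For a member $D$, try
its finitely many moves and test whether a member of $\LL$ maps to the result.
For paths we use the decidability of monadic second-order logic (MSO) on finite
words~\cite{Buchi}. A move on a path $K$ is a labelling of its letters by joint
actions, subject to local conditions. The result has at most $|S|$ edges for
each letter, and its relations $\approx_i$ are definable from that labelling.
The existence in $K^\mu$ of a walk accepted by a given automaton is a
reachability property of the product of $K^\mu$ with the automaton, and so it is
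MSO-definable. So is the existence of a copy of $D$. Hence the trap condition
for paths is an MSO sentence.

\emph{Some regular trap contains every losing single edge.} Choose $N\geq2$ such
that, over each copy of $Z$ where some $Z_n$ is winning, all losing $Z_n$ have
at most $N$ edges. This is possible because $Z_{n+1}\to Z_n$. Let $\LL$ consist
of
\begin{enumerate}
\item[(a)] the losing basic positions with at most $N$ edges;
\item[(b)] all $Z_n$ over the copies of $Z$ where no $Z_n$ is winning;
\item[(c)] all wide paths.
\end{enumerate}
Part (a) is finite and part (b) is regular. For (c), fix a double component. If
the winning paths over it have arbitrarily long ranges, there are no wide paths.
Otherwise they have finitely many ranges, and a finite automaton can check that
a path fits into none of them. So $\LL$ is regular.

Suppose that $K\in\LL$ has a move $\mu$ such that no member of $\LL$ maps to
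$K^\mu$. Let $E$ be a piece of $K^\mu$. If $E$ is equivalent to some $Z_n$ or to
a basic position with at most two edges, then it is winning by (a) and (b).
Otherwise Lemma~\ref{lem:core}(1,4) shows that $K$ is a path and that $E$ is a
path over a double component, no longer than $K$. Then $E$ is narrow by (c), and
it is winning by (a) if $K$ has at most $N$ edges.

If $K$ belongs to part (a), all pieces of $K^\mu$ are therefore winning, a
contradiction. In the other cases Lemma~\ref{lem:stretch} gives a winning walk
$K'$ across $K$. In case (b), $K'$ has labels $a$ and $c$, so it is equivalent
to some $Z_n$ over the same copy of $Z$. In case (c), $K'$ has the same range as
$K$, so $K$ is narrow. Both are contradictions, and $\LL$ is a trap.

We can thus semi-decide losing by enumerating regular sets until we find a trap
that contains the given edge.
\end{proof}

\subsection{The overall model checking procedure}

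Given a dyadic instance, treat the strategic subformulas from the innermost
outwards. For each one, compute the components of the relevant pair of agents.
Apply Theorem~\ref{th:safe} to $R$, and Theorem~\ref{th:aligned} or
Theorem~\ref{th:reach} to $U$, at every live state. Then replace the subformula
by a new atom. This decides the safety fragment whenever all pairs satisfy
(Safe), and ATL whenever all pairs satisfy (Reach).

\section{Optimality}\label{sec:opt}

We now fix a frame class $\CC$ and a pair $1,2$, and show that the two
conditions cannot be weakened.

\subsection{Templates}

Our models are disjoint unions of \emph{stages}. A stage is a copy of a
sub-frame of some fixed frame in $\CC$, so the frames of our models belong to
$\CC$. The initial state and two absorbing states $\goal$ and $\err$ are stages
on their own.

Every stage other than $\goal$ and $\err$ has a \emph{template}. This is a
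position $T$ labelled by states of the stage, with no two parallel edges of
equal label, in which each edge carries a nonempty set of \emph{outputs}. The
outputs are states other than $\err$. For $i=1,2$, the actions of agent $i$ are
the $i$-vertices of all templates. At a state $s$, suppose that the two chosen
vertices are joined by an edge labelled $s$ in the template of its stage. Then
agent $3$ selects the successor among the outputs of that edge. Otherwise the
successor is $\err$. The remaining agents have one action each. All actions are
always enabled, so the relations of agents other than $1,2$ play no role.

On these models, $\naww{1,2}F\goal$ and $\naww{1,2}G\neg\err$ are equivalent to
$\naww{1,2}(\neg\err\,U\goal)$ and $\naww{1,2}(\goal\,R\,\neg\err)$. In both
games $\goal$ is good, $\err$ is bad, and all other states are live. Thus
\emph{the moves on a position $K$ over a stage are exactly the homomorphisms
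$K\to T$}. The offspring of an edge are given by the outputs of its image, other
than $\goal$.

Call an end of a path \emph{strict} if its two outermost labels are related by
only one of $\sim_1,\sim_2$.

\begin{lemma}\label{lem:grow}
Let $K$ be a path with $n\geq2$ edges. Let $t_0t_1\dots t_{n+1}$ be a path with
strict ends, obtained from $K$ by relabelling it and adding an edge at each end.
If $n=2$, assume that $t_0,t_3$ are not related by the relation of the middle
vertex. Suppose that under a move the $h$-th edge has the offspring $t_h$, the
first edge also has $t_0$, and the last also has $t_{n+1}$. Then the result is
the path $t_0\dots t_{n+1}$. The same holds, without the proviso for $n=2$, for
growth at just one strict end.
\end{lemma}

\begin{proof}
The offspring $t_1,\dots,t_n$ form a relabelled copy of $K$. Let $K$ start at an
$i$-vertex. Then $t_0$ meets $t_1$ at an $i$-vertex. Any further incidence of
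$t_0$ would be at a $(3-i)$-vertex, with an offspring of one of the first two
edges. Strictness excludes $t_1$, and hence also $t_2$, since
$t_1\sim_{3-i}t_2$. The proviso excludes $t_{n+1}$. The other end is symmetric.
\end{proof}

\subsection{Simulating Turing machines}

The coalition may fold a path when it maps it into a template. The next lemma
supplies words that cannot be folded. A \emph{gluing} of paths is formed from
disjoint copies by identifying some first vertices with each other and some last
vertices with each other.

\begin{lemma}\label{lem:blocks}
Let $C$ be a large component that is not $2$-blind and is not a copy of $Z$.
There are an even number $\kappa$ and paths $B(p,q)$ over $C$, for $p,q\geq0$,
with the following properties.
\begin{enumerate}
\item $B(p,q)$ has type $1$, length $\kappa+2p+2q$, and strict ends. Its first
and last letters do not depend on $p,q$.
\item Let $I$ be a set of pairs that are pairwise incomparable in the
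componentwise order. In a gluing of copies of the $B(p,q)$ with $(p,q)\in I$,
every walk labelled by one of these words runs exactly along a copy of that
word, from its first vertex to its last.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $C$ is connected and not $2$-blind, it has states $a\sim_1b$ with
$a\not\sim_2b$. There are four cases. We exchange $a$ and $b$ when necessary.
\begin{enumerate}
\item[(i)] The $\sim_1$-class of $a$ has a third state $c$. We may assume
$a\not\sim_2c$.
\item[(ii)] That class is $\{a,b\}$, and the $\sim_2$-class of $b$ has two
further states $c,d$.
\end{enumerate}
If neither case applies, the $\sim_2$-classes of $a$ and $b$ have at most two
states. As $C$ is large, we may assume that the class of $b$ is $\{b,c\}$. Since
$C$ is not $Z$, there is a fourth state $d$ such that
\begin{enumerate}
\item[(iii)] $c\sim_1d$, and then $c\not\sim_2d$; or
\item[(iv)] $a\sim_2d$.
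\end{enumerate}
Define the words, and two \emph{markers} for each of them, as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Case & $B(p,q)$ & Initial marker & Final marker\\
\midrule
(i) & $a\,b^{2p+2}c^{2q+2}a$ & $ab$ & $ca$\\
(ii) & $ab\,c^{2p+2}d^{2q+2}ba$ & $abc$ & $dba$\\
(iii) & $a\,b^{2p+1}c^{2q+1}d$ & $ab$ & $cd$\\
(iv) & $badd\,a^{2p+3}b^{2q+3}ccba$ & $bad$ & $cba$\\
\bottomrule
\end{tabular}
\end{center}
In each word, the $h$-th and $(h+1)$-th letters are $\sim_1$-related for odd $h$
and $\sim_2$-related for even $h$. Property (1) follows by inspection.

For (2), note that all edges at a glued vertex have the same label, while a
marker has no two equal consecutive letters. So a walk labelled by a marker
neither turns back nor passes through a glued vertex. The initial marker occurs
in a word only as its prefix, the final marker only as its suffix, and neither
occurs in a reversed word. Therefore a walk labelled $B(p,q)$ starts at a first
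vertex and ends at a last vertex. It must then cross some copy of a word
$B(p',q')$ completely. Counting the two letters with variable exponents gives
$p'\leq p$ and $q'\leq q$, so $(p',q')=(p,q)$. The walk has the same length as
this copy, and so coincides with it.
\end{proof}

\begin{theorem}\label{th:tm}
If the pair $1,2$ violates (Safe) in $\CC$, then model checking over $\CC$ is
undecidable for each of the formulas $\naww{1,2}G\neg\err$ and
$\naww{1,2}F\goal$.
\end{theorem}

\begin{proof}
There are large components $C_1,C_2$, possibly equal and not copies of $Z$, such
that $C_1$ is not $2$-blind and $C_2$ is not $1$-blind. Lemma~\ref{lem:blocks}
and its mirror image give words $B_i(p,q)$ of type $i$ over $C_i$, with
constants $\kappa_i$.

Take a deterministic Turing machine with a one-way infinite tape, started on the
empty tape. Write a configuration as $\triangleright u\,\triangleleft$, where
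one cell of $u$ is marked with the control state. Its successor is obtained by
performing one step and appending a blank, so the head always has room. Let
$\alpha_0={\triangleleft},\alpha_1,\dots,\alpha_r$ be the letters used.

\emph{Codes.} Choose $m_1,m_2\geq2r+1$ with $\kappa_1+2m_1=\kappa_2+2m_2$, and
call this even number $H$. We use stages $j=0,\dots,H-1$, in cyclic order. Stage
$j$ is a copy of $C_i$, where $i=1$ for even $j$ and $i=2$ for odd $j$. For
$k\geq1$ let
\begin{align*}
\code_j(\alpha_k)&=B_i(2k,m_i-2k)\;B_i(2k+1,m_i-2k-1)^{\mathrm{rev}},\\
\code_j(\triangleleft)&=B_i(0,m_i+j)\;B_i(1,m_i-1)^{\mathrm{rev}},
\end{align*}
and code words by concatenation. For a configuration $w$, the path $\code_j(w)$
has type $i$, strict ends, and length $2H|w|+2j$. At a given stage, the codes of
all letters start with the same state.

The index pairs used at one stage are pairwise incomparable. Given a finite
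automaton $\mathcal{A}$, replace each transition reading $\alpha$ by a fresh
path labelled $\code_j(\alpha)$. The outcome $\mathcal{A}^*$ is a gluing. Apply
Lemma~\ref{lem:blocks}(2) to the two halves of a code, reading the second half
backwards. It shows that a walk labelled $\code_j(\alpha)$ follows exactly one
$\alpha$-transition, in the forward direction. Thus the homomorphisms
$\code_j(w)\to\mathcal{A}^*$ are exactly the sequences of consecutive
transitions that read $w$.

\emph{Templates.} For $j<H-1$, let $\mathcal{A}$ be the one-state transducer
that copies its input. For $j=H-1$, let it compute the successor configuration,
by remembering the previous letter and guessing the next one. It writes one
letter per transition, except that it writes a blank and $\triangleleft$ on
reading $\triangleleft$. It reads $\triangleright$ only from its initial state
and $\triangleleft$ only into its final state, and it has no run on halting
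configurations. The template of stage $j$ is $\mathcal{A}^*$, with the following
outputs.

Let a transition read $\alpha$ and write $v$. Let $n$ be the length of
$\code_j(\alpha)$, and let $t_0t_1\dots$ be the code of $v$ at the next stage.
If $\alpha\neq\triangleleft$, this code has length $n$, and we put $t_n=t_0$. If
$\alpha=\triangleleft$, it has length $n+2$, also when $j=H-1$. The $h$-th edge
of the transition outputs $t_h$, for $1\leq h\leq n$. If
$\alpha=\triangleright$, the first edge also outputs $t_0$. If
$\alpha=\triangleleft$, the last edge also outputs $t_{n+1}$.

By Lemma~\ref{lem:grow}, for $j<H-1$ the only move turns $\code_j(w)$ into
$\code_{j+1}(w)$. At stage $H-1$ there is a move exactly when $w$ is not
halting, and every move yields $\code_0(w')$ for the successor $w'$.

\emph{Initialisation.} We first force a long path, through a chain of additional
stages. Each of them has the expected path as its template. All expected paths
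have the form $ab$ or $ab^kc$, with $a,b,c$ distinct. Such a path has only one
homomorphism to itself, so the move is forced. The initial state outputs the
letters of the first path, and the later outputs are those of
Lemma~\ref{lem:grow}.
\begin{itemize}
\item If $C_1$ or $C_2$ falls under one of the cases (ii)--(iv), it has $Z$ as a
sub-frame. Use $Z_0,Z_1,\dots$, growing at both ends and reversing the direction
each time.
\item Suppose that both fall under case (i), and that in both the states $b,c$
are related by only one relation. Use $ab,ab^2c,ab^4c,\dots$, alternately of
type $1$ over $C_1$ and of type $2$ over $C_2$, growing at both ends.
\item Otherwise both fall under case (i), and $b,c$ are related by both
relations in one of them, say $C_2$. Use $ab,abc,ab^2c,\dots$, alternating in
the same way and growing only at the $a$-end.
\end{itemize}
Stop when the path is longer than $\code_0(w_0)$, where $w_0$ is the initial
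configuration. In the last template, let a subpath of type $1$ output
$\code_0(w_0)$, and let all other edges output $\goal$.

In the resulting model, $\naww{1,2}G\neg\err$ holds if and only if the machine
does not halt. For the second formula, add to the template of stage $H-1$ a
disjoint copy of $\mathcal{A}_h^*$ with all outputs $\goal$. Here
$\mathcal{A}_h$ recognises the halting configurations and follows the same
convention on end markers. Then $\naww{1,2}F\goal$ holds if and only if the
machine halts.
\end{proof}

\subsection{Simulating Collatz functions}

When $Z$ is the only source of growth, the coalition can stretch the path as
much as it likes before the computation starts. We therefore need a code that
survives stretching, and we use a winding number.

A \emph{Collatz function} is a map $g$ on the positive integers such that
$g(n)/n$ depends only on $n$ modulo some $Q$. Conway~\cite{Con} proved that it
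is undecidable, given such a function and a number $n_0$, whether some iterate
$g^t(n_0)$ equals $1$. For $1\leq r\leq Q$ and $k\geq0$ we have
$g(kQ+r)=kP_r+g(r)$, where $P_r=g(Q+r)-g(r)$ is a positive integer.

\begin{theorem}\label{th:collatz}
If the pair $1,2$ has both a copy of $Z$ and a large $1$-blind component in
$\CC$, then model checking $\naww{1,2}F\goal$ over $\CC$ is undecidable.
\end{theorem}

\begin{proof}
Besides the initial state, $\goal$ and $\err$, we use two stages. One is a copy
of $Z$. The other consists of three pairwise $\sim_1$-related states $x,y,z$.
Either two of these are $\sim_2$-related, and we name them $y,z$ (case A), or no
two are (case B). Define:
\begin{center}
\begin{tabular}{llll}
\toprule
Case & $\lambda$ & $\gamma$ & $\rho$\\
\midrule
A & $xy$ & $yz$ & $zx$\\
B & $zxxy$ & $yz^4x^4y$ & $yzzx$\\
\bottomrule
\end{tabular}
\end{center}
Then $w_n=\lambda\gamma^n\rho$ is a path of type $1$. A path of type $1$ and
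even length splits into consecutive pairs of letters, one for each $1$-vertex.
Its \emph{winding} is the number of pairs $yz$ minus the number of pairs $zy$.
The winding of $\gamma$ is $1$. A position \emph{contains $n$} if it has a walk
of type $1$ labelled $\lambda u\rho$, where $u$ has even length and winding $n$.

\emph{The template over $x,y,z$.} It is the disjoint union of $T_1,\dots,T_Q$
and $T_*$. The last one is the path $w_1$, with all outputs $\goal$. The graph
$T_r$ consists of
\begin{itemize}
\item a \emph{left handle}, labelled $\lambda$ with outputs $\lambda$, ending at
a $2$-vertex $v$;
\item a cycle through $v$, labelled $\gamma^Q$ with outputs $\gamma^{P_r}$;
\item a path from $v$, labelled $\gamma^r$ with outputs $\gamma^{g(r)}$,
followed by a \emph{right handle}, labelled $\rho$ with outputs $\rho$.
\end{itemize}
Each edge has one output. Where the label word and the output word differ in
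length, we pad the shorter one with further copies of its first letter $y$. The
number of added letters is even, so windings are unchanged. Edges that meet at
an $i$-vertex have $\sim_i$-related outputs. Hence the offspring of a walk form
a walk.

\emph{Claim 1. If a winning position contains $n\geq1$, then some iterate of $n$
is $1$.}

In each of $T_r$ and $T_*$, the only walk labelled $\lambda$ is the left handle,
and the only walk labelled $\rho$ is the right handle. In case A this holds
because $x$ occurs only at the two tips, next to $y$ on the left and next to $z$
on the right. In case B it holds because, outside the handles, all runs of $x$
and of $z$ have length four.

Consider a move on a position with a walk $\lambda u\rho$ of winding $n$ in its
middle part. The image of $u$ leads from the left handle to the right handle.
All $1$-vertices of the template have degree two. So winding is a signed count
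of passages through certain vertices, and it is unchanged when backtracking is
removed from a walk. This applies to the outputs as well as to the labels.

If the image lies in $T_*$, it follows that $n=1$. If it lies in $T_r$, it
reduces to $k\in\mathbb{Z}$ turns around the cycle followed by the path to the
right handle. Then $n=kQ+r$, which forces $k\geq0$, and the outputs along $u$
have winding $kP_r+g(r)=g(n)$. So the result contains $g(n)$. The claim follows
by induction on the number of moves needed to win.

For odd $k$, a \emph{$k$-stretch} of $w_n$ is obtained by replacing each letter
of its middle part $\gamma^n$ by an odd number, at least $k$, of copies. Any
given stretch of $w_n$ is a homomorphic image of all $k$-stretches for large
$k$, by folding the runs.

\emph{Claim 2. If some iterate of $n$ is $1$, then for some $k$ all
$k$-stretches of $w_n$ are winning.}

We use induction on the number of iterations. Every stretch of $w_1$ maps to
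$T_*$ and wins in one move. Let $n=jQ+r$, and suppose that all $k$-stretches of
$w_{g(n)}$ are winning. Take the walk from tip to tip in $T_r$ that goes $j$
times around the cycle. Modify it so that each step outside the handles is made
$k$ times, alternately forwards and backwards. This walk is a stretch of $w_n$,
and its map to $T_r$ is a move whose result is a $k$-stretch of $w_{g(n)}$. So
it is winning. By Lemma~\ref{lem:track}(2), so are all sufficiently large
stretches of $w_n$.

\emph{The template over $Z$.} The initial state outputs $a,b,c$, which gives the
position $Z_0$. The template over $Z$ has two pieces. The first is the path
$abc$, with outputs $\{c,b\},\{b\},\{b,a\}$. There is exactly one homomorphism
from $Z_m$ to it, and by Lemma~\ref{lem:grow} the result is $Z_{m+1}$.

The second piece $T_0$ is a path $ab\dots bc$ with one more edge than $w_{n_0}$.
Its edges have as \emph{main} outputs the letters of $w_{n_0}$, followed by
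$\goal$ on the last edge. In case B we add four \emph{extra} outputs. In each of
$\lambda$ and $\rho$, the second edge also outputs the first letter, and the
third edge also outputs the fourth letter.

Let $K$ be the result of any move $Z_m\to T_0$. We show that $K$ contains $n_0$.
First, $K$ maps to the path $w_{n_0}$: send each main offspring to the
corresponding edge, and each extra offspring to the outer edge of the handle
whose letter it copies. This preserves $\approx_1$, because both targets belong
to the same pair. It preserves $\approx_2$, because extra offspring occur only
in case B, where $\approx_2$-related edges have equal labels.

Next, the image of $Z_m$ runs from the first edge of $T_0$ to the last. Consider
it up to its first use of the last edge. The offspring of this part are
connected. At some point it passes through the two central edges of $\lambda$
consecutively, and the offspring of these two steps form a walk labelled
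$\lambda$. In case B this is what the extra outputs achieve. The same holds for
$\rho$. Joining these two walks gives a walk $\lambda u\rho$ in $K$. Its image
in $w_{n_0}$ shows that $u$ has winding $n_0$.

A winning sequence from $Z_0$ must eventually use $T_0$. By Claim 1, some
iterate of $n_0$ is then $1$. Conversely, suppose that some iterate is $1$, and
take $k$ from Claim 2. Consider the walk across $T_0$ that traverses $k$ times
each edge whose main output lies in $\gamma^{n_0}$, and every other edge once.
As a path it is some $Z_m$, which the coalition reaches from $Z_0$ in $m$ moves.
The result of this walk, taken as a move, maps to a $k$-stretch of $w_{n_0}$ by
the same treatment of extra offspring as above. It is therefore winning.

Thus $\naww{1,2}F\goal$ holds if and only if some iterate of $n_0$ is $1$.
\end{proof}

\subsection{The classification}

We can now assemble the main result.

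\begin{theorem}\label{th:main}
Let $|\Ag|\geq3$, and let $\CC$ be a frame class. Under perfect recall:
\begin{enumerate}
\item ATL$^*$ model checking over $\CC$ is decidable if and only if every pair
of agents satisfies (Hier).
\item Dyadic ATL model checking over $\CC$ is decidable if and only if every
pair satisfies (Reach). If the pair $i,j$ does not, the fixed formula
$\naww{i,j}F\goal$ is already undecidable.
\item Dyadic model checking of the safety fragment over $\CC$ is decidable if
and only if every pair satisfies (Safe). If the pair $i,j$ does not, the fixed
formula $\naww{i,j}G\neg\err$ is already undecidable.
\end{enumerate}
\end{theorem}

\begin{proof}
The positive parts of (2) and (3) were proved in Section~\ref{sec:proc}. If a
pair violates (Safe), Theorem~\ref{th:tm} gives both negative parts. Suppose
that it satisfies (Safe) but not (Reach), and say that its large components
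other than $Z$ are $1$-blind. Its large components are not aligned, so one of
them is a copy of $Z$. They are not all copies of $Z$, so one of them is
$1$-blind. Theorem~\ref{th:collatz} then applies.

For (1), if all pairs satisfy (Hier), the relations of each model form a chain
under inclusion, and ATL$^*$ is decidable on such models~\cite{BMM}. If the pair
$1,2$ violates (Hier), then $\CC$ has a two-state frame whose states only agent
$1$ of the pair can distinguish, and another for agent $2$. LTL synthesis is
undecidable for two non-communicating processes with private inputs and
outputs~\cite{PnR}. Simulate each round of that problem by a sequence of stages,
one for each bit. The bits of process $i$ are stored in copies of the frame that
only agent $i$ can read. Agent $3$ selects the input bits and agent $i$ selects
its output bits. Each agent then observes exactly its own bits. The
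specification, rescaled to the length of a round, is realisable if and only if
the pair can enforce it.
\end{proof}

This answers the question about sub-models. Consider a dyadic formula
$\naww{\Gamma}(pUq)$ or $\naww{\Gamma}(pRq)$ with atoms $p,q$. As in~\cite{FM},
keep a set of states that includes $s_I$, and redirect all transitions that
leave it to a perfectly observed sink. If the sink is bad, truth in the
sub-model implies truth in $M$, since a winning strategy extends to $M$. If the
sink is good, truth in $M$ implies truth in the sub-model, by restriction. Both
bounds can be computed as soon as the retained frame satisfies (Reach), or
(Safe) in the case of $R$, and these conditions can be tested in polynomial
time. By Theorem~\ref{th:main}, no stopping rule given by a frame class can
admit further frames and still guarantee decidability.

We also obtain a sharp threshold for coalitions of any size.

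\begin{corollary}
Let $\CC_k$ consist of the disjoint unions of frames with at most $k$ states.
ATL model checking over $\CC_k$, with unrestricted coalitions from the fixed set
$\Ag$, takes polynomial time for $k\leq2$ and is undecidable for $k\geq3$.
\end{corollary}

\begin{proof}
For $k\geq3$, condition (Safe) fails. For $k\leq2$, regard a position as a
labelled set with one relation $\approx_i$ for each $i\in\Gamma$.
Lemma~\ref{lem:track} holds with the same proof. Let $K$ have at most two
elements, and consider the part of $K^\mu$ over one summand of the frame. If
some element has two offspring there, they form a copy of the summand, and the
part is equivalent to this copy. Otherwise the part has at most two elements
anyway. So the games are played on $O(|S|^2)$ positions, each with polynomially
many moves.
\end{proof}

\section{Conclusions and Future work}\label{sec:concl}

We have classified the frame classes on which ATL and its safety fragment are
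decidable, for coalitions with at most two imperfectly informed members. For
each pair of agents there are three maximal decidable patterns for ATL and two
for safety, and all of them go beyond hierarchical information. They give the
exact limit of sub-model extraction by such rules.

Two questions remain open. The procedures of Theorems~\ref{th:safe}
and~\ref{th:reach} search for certificates, and we have not bounded their
complexity. For coalitions with three or more imperfectly informed members, our
conditions are necessary for every pair, but a full classification must also
account for chains of histories that involve several relations at once.

\end{document}
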